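\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{assumption}{\bf Assumption}[section]

\begin{document}

\title{An asymptotically sharp horizon condition for constrained receding-horizon control under replay attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the receding-horizon controller of Zhu and Mart\'inez for undisturbed linear systems with convex constraints, exposed to at most $S$ consecutive detected replay attacks. Let $N>S$ be the horizon, and let $g$ bound the $H_\infty$ gain of the auxiliary linear loop used in the design. We prove exponential stability on the invariant ellipsoid of that loop whenever
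\[
N\ge (g+1)\big(4+\ln\max\{\sqrt g,\;g/(N-S)\}\big),
\]
and we bound the relative loss of infinite-horizon performance by a multiple of $e^{-2N/(g+1)}$. As $g\to\infty$, the condition is sharp to leading order for every $S$, in the worst case over systems of arbitrary dimension. Earlier certificates require a horizon of order $\gamma\ln\gamma$, where $\gamma$ is the cost constant of the auxiliary loop. The gain lies between $\sqrt\gamma$ and $2\gamma$, so the improvement can be quadratic.
\end{abstract}

\section{Introduction}

A remote operator can protect a plant against tampering with its commands by sending a whole sequence of future inputs in each message. When a message turns out to be a replay, the actuator continues with the last genuine sequence. The length $N$ of the sequence determines the computational load, the packet size and the duration of the attacks that can be bridged. It is therefore important to know how small $N$ may be.

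This paper studies that question for the attack-resilient receding-horizon control law (AR-RHC) of Zhu and Mart\'inez~\cite{ZM}. Their main theorem gives exponential stability under at most $S$ consecutive attacks once $N$ exceeds approximately $S+\phi\ln(\psi\phi(S+2))$. Here $\phi$ and $\psi$ are constants of an auxiliary linear controller. The theorem also bounds the closed-loop cost by the finite-horizon optimal value times a factor that is at least $\phi$. We keep their model and their controller.

\emph{Literature review.} If the terminal cost is a control Lyapunov function, buffered predictive control tolerates bounded dropouts without a long horizon~\cite{QN}. AR-RHC uses the running state cost as its terminal cost, and so belongs to the theory without terminal conditions~\cite{GR,G}. The closest result there is that of Gr\"une, Pannek, Seehafer and Worthmann~\cite{GPSW} on time-varying control horizons. If the optimal cost is at most $\gamma$ times the running state cost, their formula certifies AR-RHC for $N>S$ and $N\gtrsim\gamma\ln\gamma$, with a relative loss of order $\gamma(1-1/\gamma)^N$. This is already stronger than~\cite{ZM}, and it is our benchmark. The underlying criterion is tight for nonlinear systems~\cite{G}. The order $\gamma\ln\gamma$ persists in the extensions to detectable costs~\cite{KZG} and to model mismatch~\cite{MWPNG}. These estimates do not exploit convexity.

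For linear-quadratic problems without inequality constraints, finer estimates follow from Riccati equations and linear optimality systems~\cite{BP,LKLJM,STD}, and worst-case properties of finite-horizon solutions are computed in~\cite{CBH}. The bounds for constrained problems in~\cite{LKLJM} require a decrease condition on the terminal cost.

\emph{Contributions.} We replace the cost constant $\gamma$ of the auxiliary loop by its $H_\infty$ gain $g$, which satisfies $\sqrt\gamma\le g\le2\gamma$. We show that, as $g\to\infty$, the worst-case stability threshold of AR-RHC with $N>S$ is
\[
N=(1+o(1))\,g\ln\max\Big\{\sqrt g,\ \frac{g}{N-S}\Big\}.
\]
Theorem~\ref{th:upper} proves sufficiency, with explicit constants and a cost bound, under the assumptions of~\cite{ZM}. For a fixed decay rate of the auxiliary loop, it reduces the certified horizon from order $\phi\ln\phi$ to order $\sqrt\phi\ln\phi$. Theorem~\ref{th:lower} proves necessity, using systems whose dimension grows with $N$. In particular, the threshold is $\frac12g\ln g$ if $N-S\ge\sqrt g$, and twice as large if the attacker can exhaust the buffer.

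The proofs use relaxed dynamic programming as in~\cite{GR,GPSW}, and adapt several ideas from elsewhere. Weighted energy estimates go back to Agmon~\cite{A}. They turn resolvent bounds into decay rates in~\cite{HS}, and are applied to linear optimality systems in~\cite{BP,GSS}. Averaging plans over their switching times is familiar from online convex optimization~\cite{LLWA}, where rates involving the square root of a condition number also occur~\cite{LQL}. Our two main steps are a weighted estimate that retains the sharp rate under arbitrary convex input constraints (Lemma~\ref{le:decay}) and the matching construction.

\section{Attack-resilient receding-horizon control}

\subsection{Description of the controlled system}

The plant is
\begin{equation}
x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in X,\quad u(k)\in U,\label{eq:sys}
\end{equation}
where $X\subseteq\real^{n_x}$ and $U\subseteq\real^{n_u}$ contain the origin. The running cost is $\ell_k\triangleq\|x(k)\|_P^2+\|u(k)\|_Q^2$, with $P$ and $Q$ symmetric and positive definite.

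\begin{assumption}[Stabilizability]\label{as:1}
A gain $K$ is given such that $\bar A\triangleq A+BK$ has spectral radius less than one.
\end{assumption}

\begin{assumption}[Constraint sets]\label{as:2}
$X$ is convex, $U$ is closed and convex, and $KX\subseteq U$.
\end{assumption}

We call $u=Kx$ the auxiliary controller. Closedness of $U$ serves only to guarantee that minimizers exist, which is implicit in~\cite{ZM}.

\subsection{The closed-loop system with the replay attacker}

At each time, the attacker either lets the operator's message through or substitutes an old one. As in~\cite{ZM}, the actuator recognizes every substitution, for instance from a time stamp, and the message at time $0$ is genuine. Let $0=t_0<t_1<\cdots$ be the times at which genuine messages arrive.

\begin{assumption}[Maximum number of consecutive attacks]\label{as:3}
For some integer $S\ge1$, we have $m_i\triangleq t_{i+1}-t_i\le S+1$ for all $i$.
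\end{assumption}

\subsection{Attack-resilient receding-horizon control law}

The operator picks $\bar Q>0$, solves $\bar A^T\bar P\bar A-\bar P=-\bar Q$, and picks $c>0$ such that $X_0\triangleq\{x:\|x\|_{\bar P}^2\le c\}\subseteq X$. A trajectory of~\eqref{eq:sys} is \emph{admissible} if its states lie in $X_0$ and its inputs lie in $U$. For $x\in X_0$, the $N$-QP is the problem
\begin{equation}
V_N(x)\triangleq\min\ \sum_{k=0}^{N-1}\big(\|x_k\|_P^2+\|u_k\|_Q^2\big)+\|x_N\|_P^2\label{eq:qp}
\end{equation}
over admissible trajectories with $x_0=x$. We write $V_\infty(x)$ for the infimum of the infinite-horizon cost over such trajectories.

Under AR-RHC, the operator solves the $N$-QP at $x(k)$ and transmits all $N$ inputs. On the interval $t_i\le k<t_{i+1}$, the actuator applies the first $m_i$ inputs computed at time $t_i$. This requires $N\ge S+1$.

Our results are expressed through any number $g$ such that
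\begin{equation}
g\ \ge\ g_K\triangleq\max_{|z|=1}\big\|(P+K^TQK)^{1/2}(I-z\bar A)^{-1}P^{-1/2}\big\|.\label{eq:g}
\end{equation}
Thus $g_K\ge1$ is the $H_\infty$ gain of the auxiliary loop, from an additive state perturbation to the penalized variables. It does not depend on $X$, $U$, $\bar Q$ or $c$. Table~\ref{ta:1} lists the remaining notation.

\begin{table}[ht]
\caption{Main notations}\label{ta:1}
\centering
\begin{tabular}{|l|l|}
\hline
$M\triangleq\lceil g\rceil$,\quad $r\triangleq1+1/g$ & averaging window and decay factor\\ \hline
$\kappa_n\triangleq\big(\frac{n+g}{n+1}\big)^2$, $n\ge0$ & nonincreasing in $n$, with $\kappa_n\ge1$ and $\kappa_{M-1}\le4$\\ \hline
$\eta\triangleq r^{-2(N-2M+1)}$ & decay over one horizon\\ \hline
$\varepsilon_{N,S}\triangleq4(3M+\kappa_{N-S-1})\,\eta$ & performance degradation index\\ \hline
$H_{N,S}\triangleq\max\{\sqrt g,\ g/(N-S)\}$ & effect of the buffer margin $N-S$\\ \hline
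$J_k\triangleq\sum_{j\ge k}\ell_j$ & closed-loop cost from time $k$ on\\ \hline
\end{tabular}
\end{table}

The two theorems below are proved in Section~\ref{sec:proofs}.

\begin{theorem}[Stability and infinite-horizon cost]\label{th:upper}
Let Assumptions~\ref{as:1}--\ref{as:3} and~\eqref{eq:g} hold. Suppose that $N\ge S+1$ and $\varepsilon_{N,S}<1$. The latter inequality holds if
\begin{equation}
N\ge(g+1)(4+\ln H_{N,S}).\label{eq:suff}
\end{equation}
Then, for every $x(0)\in X_0$ and every attack sequence, the closed-loop trajectory is admissible and has the following properties.
\begin{enumerate}
\item \textbf{(Infinite-horizon cost)}
\[
J_0\le\frac{V_N(x(0))}{1-\varepsilon_{N,S}}\le\frac{V_\infty(x(0))}{1-\varepsilon_{N,S}}\le\frac{g^2\|x(0)\|_P^2}{1-\varepsilon_{N,S}}.
\]
\item \textbf{(Exponential stability)} For all $k\ge0$,
\[
\|x(k)\|_P^2\le J_k\le\Big(1-\frac{1-\varepsilon_{N,S}}{4\kappa_{N-S-1}}\Big)^{\lfloor k/M\rfloor}J_0.
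\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharpness of the horizon condition]\label{th:lower}
For every $\theta\in(0,1)$ there is $g_0$ with the following property. Let $g\ge g_0$, and let the integers $N\ge7$ and $1\le S\le N-1$ satisfy
\begin{equation}
N\le(1-\theta)\,g\ln H_{N,S}.\label{eq:nec}
\end{equation}
Then there are problem data satisfying Assumptions~\ref{as:1} and~\ref{as:2} with $g_K\le g$, an attack sequence satisfying Assumption~\ref{as:3}, and a nonzero $x(0)\in X_0$, such that the trajectory of AR-RHC is periodic. In particular, it does not converge to the origin.
\end{theorem}

\begin{remark}
The theorem in~\cite{ZM} has separate horizon conditions for exponential and for asymptotic stability. Theorems~\ref{th:upper} and~\ref{th:lower} show that, in terms of $g$, the two worst-case thresholds agree to leading order. A particular plant may need a much shorter horizon. We do not claim that the numerical constants or the cost bound are optimal.
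\end{remark}

\section{Discussion and examples}

\subsection{Extensions}

The proof of Theorem~\ref{th:upper} uses only that $X_0$ is compact and convex, with $\bar AX_0\subseteq X_0$ and $KX_0\subseteq U$. An invariant polytope may therefore replace the ellipsoid. The attacker enters only through the times $t_i$, so the theorem also covers denial-of-service attacks and packet losses that satisfy Assumption~\ref{as:3}.

\subsection{Explicit upper bounds on the horizon}

Write $H=H_{N,S}$. We have $M\le g+1\le2H^2$, $\kappa_{N-S-1}\le(1+H)^2\le4H^2$ and $\ln r\ge1/(g+1)$. Hence, for $N\ge2(g+1)$,
\begin{equation}
\varepsilon_{N,S}\le40H^2\exp\Big(4-\frac{2N}{g+1}\Big).\label{eq:eps}
\end{equation}
Under~\eqref{eq:suff}, the right-hand side is at most $40e^{-4}<1$. Consequently, each of the conditions
\[
N\ge\max\big\{S+\sqrt g,\ (g+1)(4+\tfrac12\ln g)\big\},\qquad
N\ge\max\big\{S+1,\ (g+1)(4+\ln g)\big\}
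\]
is sufficient for exponential stability.

\subsection{A reverse scenario}

Suppose that the horizon is fixed and $N\ge(g+1)(4+\frac12\ln g)$. Solving~\eqref{eq:suff} for $S$ shows that AR-RHC withstands every
\[
S\le N-\max\big\{1,\ g\,e^{4-N/(g+1)}\big\}.
\]
The part of the buffer that must be held in reserve thus shrinks exponentially with $N$.

\subsection{Comparison with earlier bounds}

Let $\gamma$ be the least constant such that the infinite-horizon cost of the auxiliary controller from any $x$ is at most $\gamma\|x\|_P^2$. The constants of~\cite{ZM} are\footnote{We take for $\lambda$ the value that the Lyapunov argument in~\cite{ZM} supports. The formula printed there has the minimum and maximum eigenvalues interchanged.}
\[
\lambda=1-\frac{\lambda_{\min}(\bar Q)}{\lambda_{\max}(\bar P)},\qquad
\phi=\frac{\lambda_{\max}(\bar P)\,\lambda_{\max}(P+K^TQK)}{\lambda_{\min}(\bar P)\,\lambda_{\min}(P)\,(1-\lambda)},\qquad
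\psi=\frac{\lambda_{\max}(K^TQK+\bar A^TP\bar A)}{\lambda_{\min}(P)}.
\]
Lemma~\ref{le:comp} gives
\begin{equation}
\sqrt\gamma\le g_K\le2\gamma\le2\phi,\qquad g_K\le2\sqrt{\phi/(1-\lambda)}.\label{eq:comp}
\end{equation}
Given bounds $V_{i-1}(x)\le\gamma_i\|x\|_P^2$, the formula in~\cite[Theorem~5.4]{GPSW} certifies the attack-free loop precisely when
\begin{equation}
\gamma_{N+1}\prod_{i=2}^{N+1}(1-1/\gamma_i)<1.\label{eq:gpsw}
\end{equation}
For $\gamma_i\equiv\gamma$, this means $N>(1+o(1))\gamma\ln\gamma$.

If $N-S\ge\sqrt{g_K}$, our leading term $\frac12g_K\ln g_K$ is at most $(1+o(1))\gamma\ln\gamma$, and it can be as small as $\frac14\sqrt\gamma\ln\gamma$. Likewise, the decay exponent of the loss improves from about $1/\gamma$ to about $2/g_K$, which can reach $2/\sqrt\gamma$. The certificate of~\cite{GPSW} can still be the better one, for instance when $g_K$ is small or close to $2\gamma$, or when $K$ is far from optimal. Both apply to the same controller, so one may use whichever is smaller.

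\subsection{Examples}

The first example shows that the improvement survives even if the exact value functions are used in~\eqref{eq:gpsw}. For an integer $L\ge2$, take $X=U=\real^2$ and
\[
A=\mathrm{diag}(1+1/L,\,3L),\quad B=P=I,\quad Q=\mathrm{diag}(4L^2,\,1),\quad K=-A.
\]
Then $g_K^2=1+9L^2$, so Theorem~\ref{th:upper} certifies a horizon of order $L\ln L$ for all $S<N$. Along the second axis, $V_1(x)\ge(1+9L^2/2)\|x\|^2$. Thus all valid $\gamma_i$ with $i\ge2$ exceed $9L^2/2$, and~\eqref{eq:gpsw} requires a horizon of order at least $L^2\ln L$.

The true requirement is at least $L$. Indeed, near the origin the first closed-loop pole is $(4L^2+4L)/(4L^2+\pi)$, where $\pi$ is the first diagonal coefficient of $V_{N-1}$. For $N\le L$, the zero input gives $\pi\le\sum_{k<L}(1+1/L)^{2k}\le(e^2-1)L/2<4L$, so this pole is unstable.

The second example is the plant of~\cite{ZM}, with a deadbeat auxiliary gain:
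\[
A=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad B=\begin{bmatrix}2\\1\end{bmatrix},\quad P=I,\quad Q=1,\quad K=[-1\ \ {-2}].
\]
Here $g_K^2=(37+\sqrt{1345})/2<6.1^2$. With $g=6.1$, we obtain $\varepsilon_{N,S}<1$ for all $N\ge31$ and $S<N$. With the finite-horizon costs of the same gain,~\eqref{eq:gpsw} requires $N\ge71$. With $\bar Q=I$, the condition of~\cite{ZM} requires $N>5000$.

\section{Conclusions}

For linear plants with convex constraints, the worst-case horizon of AR-RHC is determined to leading order by the $H_\infty$ gain of the auxiliary loop and the buffer margin $N-S$. The resulting certificate can be quadratically shorter than those based on cost bounds alone. We have not determined the sharp threshold in a fixed state dimension, nor treated process disturbances.

\section{Appendix: Technical proofs}\label{sec:proofs}

We first compare $V_\infty$ with $V_n$ by averaging, and then establish the decay of optimal plans. These two facts yield Theorem~\ref{th:upper}. The construction for Theorem~\ref{th:lower} comes last.

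In the lemmas, states carry the inner product $x^TPx'$, and pairs $(x,u)$ carry $x^TPx'+u^TQu'$. Both norms are written $|\cdot|$, and adjoints refer to these inner products. The $\ell^2$ norm of a sequence is written $\|\cdot\|$. Put $Cx\triangleq(x,Kx)$ and $E(x,u)\triangleq x$, so that $EC=I$ and $E^*p=(p,0)$. Define
\[
(Ga)_k\triangleq\sum_{j=0}^kC\bar A^{k-j}a_j,\qquad k\ge0.
\]
By Parseval's identity, $\|G\|=\|G^*\|=g_K\le g$. For a finitely supported sequence $y$, the sequence $q=G^*y$ is the unique finitely supported solution of
\begin{equation}
q_k=C^*y_k+\bar A^*q_{k+1},\qquad k\ge0.\label{eq:adj}
\end{equation}
We identify a trajectory of horizon $n$ with the sequence $z$ given by $z_k=(x_k,u_k)$ for $k<n$, $z_n=(x_n,0)$, and $z_k=0$ for $k>n$. We also set $x_k=0$ for $k>n$. The cost of the trajectory is then $\|z\|^2$.

The Lyapunov equation gives $\bar AX_0\subseteq X_0$, and Assumption~\ref{as:2} gives $KX_0\subseteq U$. Hence the $n$-QP is feasible on $X_0$, and all closed-loop trajectories from $X_0$ are admissible. Moreover, let $z$ be admissible and $0\le j\le n$. The \emph{switched trajectory}
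\[
z^{(j)}_k\triangleq z_k\quad(k<j),\qquad z^{(j)}_k\triangleq C\bar A^{k-j}x_j\quad(k\ge j)
\]
is admissible on the infinite horizon. So is any convex combination of switched trajectories.

\begin{lemma}[Averaged switching]\label{le:avg}
For $x\in X_0$ and $n\ge0$, we have $V_n(x)\le V_\infty(x)\le\kappa_nV_n(x)$.
\end{lemma}

\begin{IEEEproof}
The first inequality follows by truncation. For the second, let $z$ solve the $n$-QP, and let $\bar z$ be the average of $z^{(0)},\dots,z^{(n)}$. With $\mathbf x=(x_k)_{k\ge0}$,
\[
\bar z_k=\frac{\max\{n-k,0\}}{n+1}\,z_k+\frac{1}{n+1}(G\mathbf x)_k.
\]
Since $\|\mathbf x\|\le\|z\|$, we obtain $\|\bar z\|\le\frac{n+g}{n+1}\|z\|$. The trajectory $\bar z$ is admissible and starts at $x$.
\end{IEEEproof}

The next lemma is the central estimate. Its proof needs no multipliers for the constraints.

\begin{lemma}[Decay of optimal plans]\label{le:decay}
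Let $z$ solve the $N$-QP at $x\in X_0$, and put $T_k\triangleq\sum_{i\ge k}|z_i|^2$. Then $T_k\le r^{2(M-k)}T_0$ for all $k\ge0$.
\end{lemma}

\begin{IEEEproof}
Let $p=G^*z$. For $0\le k\le N$, the derivative of the objective~\eqref{eq:qp} at $z$ in the direction of $z^{(k)}$ is nonnegative, by convexity of the feasible set. The input component of $z_N$ is zero, so this says that
\[
\sum_{i=k}^N\ip{z_i}{C\bar A^{i-k}x_k-z_i}\ge0.
\]
Equivalently,
\begin{equation}
T_k\le\ip{p_k}{x_k}.\label{eq:vi}
\end{equation}
For $k>N$, both sides vanish.

Fix $j\ge0$. Put $\omega_k=r^{\min\{k,j\}}$ and $\Delta_k=\omega_{k+1}-\omega_k$. Then $\Delta_k=\omega_k/g$ for $k<j$, and $\Delta_k=0$ for $k\ge j$. Define
\[
q_k=\omega_kp_k,\qquad y_k=\omega_{k+1}z_k-\Delta_kE^*p_k.
\]
Using $C^*E^*=I$ and the recursion for $p$, we find
\[
C^*y_k+\bar A^*q_{k+1}=\omega_{k+1}p_k-\Delta_kp_k=q_k.
\]
By~\eqref{eq:adj}, $q=G^*y$, and therefore $\|q\|\le g\|y\|$.

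We next estimate $y$. By~\eqref{eq:vi}, the identity $|z_k|^2=T_k-T_{k+1}$ and the inequality $2\omega_{k+1}\Delta_k\ge\omega_{k+1}^2-\omega_k^2\ge0$,
\begin{align*}
|y_k|^2&=\omega_{k+1}^2|z_k|^2-2\omega_{k+1}\Delta_k\ip{p_k}{x_k}+\Delta_k^2|p_k|^2\\
&\le\omega_k^2T_k-\omega_{k+1}^2T_{k+1}+\Delta_k^2|p_k|^2.
\end{align*}
Summing over $k$ gives
\[
\sum_{k\ge0}\omega_k^2|p_k|^2\le g^2\|y\|^2\le g^2T_0+\sum_{k<j}\omega_k^2|p_k|^2.
\]
The terms with $k<j$ cancel, which leaves
\begin{equation}
\sum_{k\ge j}|p_k|^2\le g^2r^{-2j}T_0.\label{eq:p}
\end{equation}

Suppose that $T_{j+M}>0$. For $j\le k<j+M$, inequality~\eqref{eq:vi} yields
\[
T_kT_{k+1}\le T_k^2\le|p_k|^2(T_k-T_{k+1}),
\]
and so $1\le|p_k|(1/T_{k+1}-1/T_k)^{1/2}$. Sum over these $M$ indices, and apply the Cauchy--Schwarz inequality and~\eqref{eq:p}. The result is $M^2\le g^2r^{-2j}T_0/T_{j+M}$. Since $g\le M$, we conclude that $T_{j+M}\le r^{-2j}T_0$, which is also true if $T_{j+M}=0$. This proves the lemma for $k\ge M$. For $k<M$, use $T_k\le T_0$.
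\end{IEEEproof}

\begin{lemma}[Cost of one transmission interval]\label{le:step}
Let $z$ solve the $N$-QP at $x\in X_0$. For $1\le m\le N$ and $n=\min\{N-m,M-1\}$,
\[
\sum_{k<m}|z_k|^2+V_\infty(x_m)\le\big(1+(\kappa_n-1)\eta\big)V_N(x).
\]
\end{lemma}

\begin{IEEEproof}
By the principle of optimality, $T_k=V_{N-k}(x_k)$ for $0\le k\le N$. Follow the plan from time $m$ to time $N-n\ge m$, and apply Lemma~\ref{le:avg} at $x_{N-n}$. This gives
\[
V_\infty(x_m)\le T_m+(\kappa_n-1)T_{N-n}.
\]
Since $n\le M-1$, Lemma~\ref{le:decay} gives $T_{N-n}\le\eta T_0$. Add $T_0-T_m$ to both sides.
\end{IEEEproof}

The last lemma is needed only for the comparison in Section~III.

\begin{lemma}[Relations between the constants]\label{le:comp}
The inequalities~\eqref{eq:comp} hold.
\end{lemma}

\begin{IEEEproof}
Applying $G$ to an impulse gives $\gamma\le g_K^2$. Let $x^T\Pi x=\sum_k|C\bar A^kx|^2$, so that $\Pi\le\gamma P$ and $|Cx|^2=\|x\|_\Pi^2-\|\bar Ax\|_\Pi^2$. For $x_k=\bar Ax_{k-1}+a_k$ with $x_{-1}=0$,
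\[
\|Ga\|^2=\sum_k\big(\|x_k\|_\Pi^2-\|x_k-a_k\|_\Pi^2\big)\le2\sum_kx_k^T\Pi a_k\le2\gamma\|Ga\|\,\|a\|.
\]
Thus $g_K\le2\gamma$. Finally, $\|\bar Ax\|_{\bar P}^2\le\lambda\|x\|_{\bar P}^2$ implies $|C\bar A^kx|^2\le(1-\lambda)\phi\lambda^k|x|^2$. Summing these bounds gives $\gamma\le\phi$. Summing their square roots gives $g_K\le\sqrt{(1-\lambda)\phi}/(1-\sqrt\lambda)\le2\sqrt{\phi/(1-\lambda)}$.
\end{IEEEproof}

\medskip
\textbf{Proof of Theorem~\ref{th:upper}:}

\begin{IEEEproof}
Write $\varepsilon=\varepsilon_{N,S}$ and $\kappa=\kappa_{N-S-1}$. That~\eqref{eq:suff} implies $\varepsilon<1$ was shown in~\eqref{eq:eps}. Note that $\varepsilon<1$ forces $\eta<1$, and hence $N\ge2M$.

\textbf{[Part 1: Infinite-horizon cost]} Every segment of the closed-loop trajectory is admissible. Lemma~\ref{le:avg} therefore gives, for every $t\ge0$,
\begin{equation}
V_N(x(t))\le V_\infty(x(t))\le4V_{M-1}(x(t))\le4\sum_{k=t}^{t+M-1}\ell_k.\label{eq:win}
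\end{equation}
Let $n_i=\min\{N-m_i,M-1\}$. Lemma~\ref{le:step} and~\eqref{eq:win} yield
\begin{equation}
\sum_{k=t_i}^{t_{i+1}-1}\ell_k+V_N(x(t_{i+1}))-V_N(x(t_i))\le4\eta(\kappa_{n_i}-1)\sum_{k=t_i}^{t_i+M-1}\ell_k.\label{eq:rdp}
\end{equation}

A given $\ell_k$ appears on the right of~\eqref{eq:rdp} for those $i$ with $k-M<t_i\le k$. There are at most $M$ such indices. Each one except the last has $m_i\le M-1$, and hence $n_i=M-1$ and $\kappa_{n_i}-1\le3$. For the last one, $N-m_i\ge N-S-1$ gives $\kappa_{n_i}-1\le\max\{3,\kappa-1\}$. The total coefficient of $\ell_k$ is thus at most $4\eta(3M+\kappa)=\varepsilon$. Summing~\eqref{eq:rdp} over $i<I$, we obtain
\begin{equation}
\sum_{k<t_I}\ell_k\le V_N(x(0))+\varepsilon\sum_{k<t_I+M}\ell_k.\label{eq:sum}
\end{equation}

Lemma~\ref{le:avg} with $n=0$ gives $V_N(x)\le V_\infty(x)\le g^2|x|^2$. Each $\ell_k$ is a stage cost of an optimal plan, so $\ell_k\le\bar\ell\triangleq g^2\max_{x\in X_0}|x|^2$. By~\eqref{eq:sum},
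\[
(1-\varepsilon)\sum_{k<t_I}\ell_k\le V_N(x(0))+\varepsilon M\bar\ell,
\]
and so $J_0$ is finite. Letting $I\to\infty$ in~\eqref{eq:sum} now gives $(1-\varepsilon)J_0\le V_N(x(0))$.

\textbf{[Part 2: Exponential stability]} Let $k=t_i+j$ with $0\le j<m_i$, and let $T$ denote the tail costs of the plan computed at $t_i$. Apply Part~1 from time $t_{i+1}$, and then Lemma~\ref{le:avg} with $n=N-m_i$. This gives
\[
J_{t_{i+1}}\le\frac{V_\infty(x(t_{i+1}))}{1-\varepsilon}\le\frac{\kappa T_{m_i}}{1-\varepsilon}.
\]
Since $T_j=V_{N-j}(x(k))\le V_\infty(x(k))$, inequality~\eqref{eq:win} yields
\[
J_k=T_j-T_{m_i}+J_{t_{i+1}}\le\frac{\kappa T_j}{1-\varepsilon}\le\frac{4\kappa}{1-\varepsilon}(J_k-J_{k+M}).
\]
Thus $J_{k+M}\le\big(1-\frac{1-\varepsilon}{4\kappa}\big)J_k$ for every $k$. The claim follows because $J_k$ is nonincreasing.
\end{IEEEproof}

\medskip
\textbf{Proof of Theorem~\ref{th:lower}:}

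\begin{IEEEproof}
We construct an optimal plan that returns to its initial state after $m\le S+1$ steps. As in the nonlinear tightness argument of~\cite{G}, the controller keeps pushing a cost beyond its horizon. Here this behavior has to be realized with linear dynamics, a box and an invariant ellipsoid.

\textbf{[Step 1: Parameters]} Put
\[
\beta=\sqrt\theta/2,\qquad\tau=\frac{g-1}{1+\beta^2},\qquad\rho=1-\frac1\tau,\qquad d=N-S.
\]
All limits below are taken as $g\to\infty$ with $\theta$ fixed, and they are uniform in $N$ and $S$. For large $g$, we have $(1-\theta)g\ln(1/\rho)\le1-\theta/2$. We distinguish two cases.

\emph{Case 1:} $N\le(1-\theta)g\ln\sqrt g$. Set $m=1$. Then $\rho^{2N}\ge g^{-1+\theta/2}$, and so
\begin{equation}
\tau\rho^{2N}\to\infty.\label{eq:c1}
\end{equation}

\emph{Case 2:} $N>(1-\theta)g\ln\sqrt g$. Set $m=S+1=N-d+1$. By~\eqref{eq:nec}, we have $d<\sqrt g$ and $\rho^N\ge(g/d)^{-1+\theta/2}$. Hence $m>d+1$ for large $g$, and
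\begin{equation}
\tau\rho^N/d\to\infty,\qquad\rho^m\to0,\qquad\rho^{d}\to1.\label{eq:c2}
\end{equation}

In both cases, put $\alpha=1-\rho^m$, $\sigma=\beta\rho^N/4$ and $\nu=48d/\tau$.

\textbf{[Step 2: The system]} The state consists of scalars $\xi,\zeta,b$ and vectors $h\in\real^{N+1}$, $y\in\real^{d+1}$. The input is $(w,v,f)\in U=[0,1]^3$. In Case~1, the variables $y$ and $f$ are omitted, and they are to be read as zero in all formulas. Let $e_i$ be the coordinate vectors, and let $Z$ be the nilpotent shift, with $Ze_i=e_{i+1}$ and the last coordinate vector mapped to zero. The dynamics are
\begin{align*}
\xi^+&=\rho\xi+\alpha w,\qquad\zeta^+=v,\qquad b^+=\beta(\rho\xi+\alpha w)+\tfrac12\tau\sigma(\zeta-v),\\
h^+&=Zh+(e_1-e_{m+1})w,\qquad y^+=Zy+e_1f-\tfrac12e_2w,
\end{align*}
where the last equation is present only in Case~2. The matrix $A$ has spectral radius $\rho$. Take $K=0$, and let $X$ be the whole state space. For a small $\delta>0$ to be chosen last, let $Q=\delta I$ and
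\[
\|x\|_P^2=\xi^2+\sigma^2\zeta^2+b^2+\delta\sum_{i=1}^{N+1}4^{-i}h_i^2+\nu\sum_{i=1}^dy_i^2+12\tau y_{d+1}^2.
\]
Informally, $\xi$ is a slow mode, $\zeta$ stores a postponed cost, $h$ is a clock, and $y$ delivers a large cost after a delay of $d$ steps.

We verify that $g_K\le g$. In coordinates where $P=I$, the matrix $(I-zA)^{-1}$ is block diagonal. For $|z|=1$, the entries of its $(\xi,\zeta,b)$ block are bounded in modulus by those of
\[
\begin{bmatrix}0&0&0\\0&1&0\\0&0&1\end{bmatrix}+\tau\begin{bmatrix}1&0&0\\0&0&0\\\beta&1/2&0\end{bmatrix}.
\]
This block therefore has norm at most $1+\tau\sqrt{1+2\beta^2}\le g$. On $h$, the matrix $A$ becomes $Z/2$, so that block has norm at most $2$. On $y$, it becomes a shift with unit weights, except for the last weight $\tau/(2\sqrt d)$. The off-diagonal part of the last row of the resolvent then has norm $\tau/2$, and the remainder has norm at most $d$. Since $\max\{2,d+\tau/2\}\le g$ for large $g$, we have $g_K\le g$.

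\textbf{[Step 3: The plan]} Start from
\[
\xi(0)=\rho^{m-1},\quad\zeta(0)=1,\quad b(0)=\beta\rho^{m-1},\quad h(0)=e_m,\quad y(0)=e_1\ \text{(Case 2)}.
\]
The candidate plan has $v_j=1$ for all $j$, $w_0=1$, and, in Case~2, $f_{m-1}=1$. All its other inputs are zero. For $1\le k\le N$, it produces
\[
\xi(k)=\rho^{k-1},\qquad\zeta(k)=1,\qquad b(k)=\beta\rho^{k-1},\qquad h(k)=e_k.
\]
In Case~2 it also produces
\[
y(k)=\tfrac12e_{k+1}\ \ (1\le k\le d),\qquad y(k)=0\ \ (d<k<m),\qquad y(k)=e_{k-m+1}\ \ (m\le k\le N).
\]
In both cases, $x(m)=x(0)\ne0$.

\textbf{[Step 4: The ellipsoid]} Define
\[
W_0(x)=160\zeta^2+2\sum_{i=1}^Nh_i^2+h_{N+1}^2+\sum_{i=1}^dy_i^2+2\zeta(3h_N+12h_{N+1}-2y_d).
\]
A direct computation gives $W_0(Ax)\ge0$ and
\[
W_0(x)-W_0(Ax)=3\zeta^2+(h_N+3\zeta)^2+(h_{N+1}+12\zeta)^2+(y_d-2\zeta)^2\ge0.
\]
Let $W_1(x)=\sum_{k\ge0}\|A^kx\|_2^2$, and define $\bar P$ by $\|x\|_{\bar P}^2=W_0(x)+\delta W_1(x)$. Then $\bar P>0$ and $\bar Q=\bar P-A^T\bar PA\ge\delta I$, as AR-RHC requires.

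Set $c=\|x(N)\|_{\bar P}^2$, evaluated on the candidate. We have $W_0(x(N))\ge165$, whereas $W_0(x(k))\le163$ for $1\le k<N$. Since $x(0)=x(m)$, the candidate is admissible for all small $\delta$.

\textbf{[Step 5: Optimality]} Let $F(\mathbf u)$ be the objective of the $N$-QP at $x(0)$, as a function of the input sequence. For $\mu>0$, the function
\[
\mathcal L(\mathbf u)=\tfrac12F(\mathbf u)+\tfrac12\mu\big(\|x_N(\mathbf u)\|_{\bar P}^2-c\big)
\]
is convex. It is at most $F/2$ on the feasible set, and it equals $F/2$ at the candidate. It therefore suffices to show that the candidate minimizes $\mathcal L$ over the box $U^N$. This holds if the partial derivatives are nonpositive for inputs equal to $1$ and nonnegative for inputs equal to $0$. We first evaluate them at $\delta=0$.

At $x(N)$, the only nonzero partial derivatives of $W_0/2$ are $5$ in $h_N$, $12$ in $h_{N+1}$, a positive number at most $163$ in $\zeta$, and, in Case~2, $-1$ in $y_d$. Up to additive constants,
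\[
h_N(N)=w_0-w_m,\quad h_{N+1}(N)=-w_{m-1},\quad\zeta(N)=v_{N-1},\quad y_d(N)=f_{m-1}-\tfrac12w_m,
\]
where $w_m$ is absent if $m=N$. The costs of $\xi$ and $b$ contribute to $\partial\mathcal L/\partial w_j$ the amount
\[
D_j=(1+\beta^2)\,\alpha\,\rho^j\sum_{i=0}^{N-j-1}\rho^{2i}>0.
\]
Since $\beta\rho^j\ge4\sigma$ for $j\le N$, we have
\begin{align}
\frac{\partial\mathcal L}{\partial v_j}&=\sigma^2-\tfrac12\tau\sigma\beta(\rho^j-\rho^{j+1})\le-\sigma^2<0,\qquad j\le N-2,\nonumber\\
\frac{\partial\mathcal L}{\partial v_{N-1}}&\le\sigma^2-\tfrac12\tau\sigma\beta\rho^{N-1}+163\mu\le163\mu-\frac{\beta^2\tau\rho^{2N}}{16}.\label{eq:v}
\end{align}

\emph{Case 1.} Take $\mu=D_0/6$. Since $\alpha=1-\rho$, we have $D_0\le2$, and so~\eqref{eq:v} is negative for large $g$ by~\eqref{eq:c1}. Moreover, $D_1\ge\rho\frac{N-1}{N}D_0$. For $N\ge7$ and $\rho>35/36$, it follows that
\[
\frac{\partial\mathcal L}{\partial w_0}=D_0+5\mu-12\mu=-\mu<0,\qquad
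\frac{\partial\mathcal L}{\partial w_1}=D_1-5\mu>0.
\]
For $j\ge2$, the derivative in $w_j$ is $D_j>0$.

\emph{Case 2.} Take $\mu=2d\nu=96d^2/\tau$, which is bounded because $d^2<g$. By~\eqref{eq:c2}, $\mu/(\tau\rho^{2N})\to0$, and so~\eqref{eq:v} is negative for large $g$. Using $D_0\le2\tau$, we also obtain, for large $g$,
\[
\frac{\partial\mathcal L}{\partial f_{m-1}}=d\nu-\mu<0,\qquad
\frac{\partial\mathcal L}{\partial w_0}=D_0+5\mu-\tfrac14\big((d-1)\nu+12\tau\big)\le5\mu-\tau<0.
\]
Next,
\[
\frac{\partial\mathcal L}{\partial w_{m-1}}=D_{m-1}-12\mu,\qquad
\frac{\partial\mathcal L}{\partial w_m}=D_m-5\mu+\tfrac12\big(\mu-(d-1)\nu\big)\ge D_m-5\mu,
\]
where the second derivative occurs only if $d\ge2$. The sums defining these $D_j$ have between $d/2$ and $d$ terms. By~\eqref{eq:c2}, each of these $D_j$ is at least $d\rho^N/3$ for large $g$, while $\mu/(d\rho^N)\to0$. Both derivatives are therefore positive. For every remaining $w_j$, the derivative is $D_j>0$.

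Finally, an input $f_j$ with $j\ne m-1$ affects only the entries $y_i(j+i)$. These vanish on the candidate and do not include $y_d(N)$. The $y$-blocks of $P$ and $W_1$ are diagonal and decoupled from the other states. Hence $\partial\mathcal L/\partial f_j=0$ for every $\delta\ge0$.

The candidate does not depend on $\delta$, and all the derivatives are affine in $\delta$. The strict inequalities therefore persist for small $\delta>0$. For such $\delta$, the candidate solves the $N$-QP, and it is the only solution because $Q>0$.

Let the attacker deliver the genuine message exactly at the multiples of $m$. Since $m\le S+1$, Assumption~\ref{as:3} holds. Since $x(m)=x(0)\ne0$, the closed-loop trajectory is periodic and nonzero.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{ZM} M. Zhu and S. Mart\'inez, ``On the performance analysis of resilient networked control systems under replay attacks,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~3, pp.~804--808, 2014. arXiv:1307.2790.

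\bibitem{QN} D. E. Quevedo and D. Ne\v{s}i\'c, ``Input-to-state stability of packetized predictive control over unreliable networks affected by packet-dropouts,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.

\bibitem{GR} L. Gr\"une and A. Rantzer, ``On the infinite horizon performance of receding horizon controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~9, pp.~2100--2111, 2008.

\bibitem{G} L. Gr\"une, ``Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems,'' \emph{SIAM J. Control Optim.}, vol.~48, no.~2, pp.~1206--1228, 2009.

\bibitem{GPSW} L. Gr\"une, J. Pannek, M. Seehafer, and K. Worthmann, ``Analysis of unconstrained nonlinear MPC schemes with time varying control horizon,'' \emph{SIAM J. Control Optim.}, vol.~48, 2010. arXiv:1006.2529.

\bibitem{KZG} J. K\"ohler, M. N. Zeilinger, and L. Gr\"une, ``Stability and performance analysis of NMPC: Detectable stage costs and general terminal costs,'' arXiv:2110.11021.

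\bibitem{MWPNG} R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Ne\v{s}i\'c, and M. Granzotto, ``Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality,'' arXiv:2604.08521, 2026.

\bibitem{BP} T. Breiten and L. Pfeiffer, ``On the turnpike property and the receding-horizon method for linear-quadratic optimal control problems,'' arXiv:1811.02421.

\bibitem{LKLJM} Y. Li, A. Karapetyan, J. Lygeros, K. H. Johansson, and J. M{\aa}rtensson, ``Performance bounds of model predictive control for unconstrained and constrained linear quadratic problems and beyond,'' arXiv:2211.06187.

\bibitem{STD} S. Shi, A. Tsiamis, and B. De Schutter, ``Suboptimality analysis of receding horizon quadratic control with unknown linear systems and its applications in learning-based control,'' arXiv:2301.07876.

\bibitem{CBH} A. Couthures, G. Bianchin, and J. M. Hendrickx, ``Performance estimation reveals worst-case limitations of finite-horizon LQR,'' arXiv:2612.24277, 2026.

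\bibitem{A} S. Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press, 1982.

\bibitem{HS} B. Helffer and J. Sj\"ostrand, ``From resolvent bounds to semigroup bounds,'' arXiv:1001.4171.

\bibitem{GSS} L. Gr\"une, M. Schaller, and A. Schiela, ``Sensitivity analysis of optimal control for a class of parabolic PDEs motivated by model predictive control,'' \emph{SIAM J. Control Optim.}, vol.~57, 2019.

\bibitem{LLWA} M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, ``Online algorithms for geographical load balancing,'' in \emph{Proc. Int. Green Computing Conf.}, 2012.

\bibitem{LQL} Y. Li, G. Qu, and N. Li, ``Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.

\end{thebibliography}

\end{document}
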